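\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\tx{\tilde{x}}
\def\ty{\tilde{y}}
\def\tu{\tilde{u}}
\def\hu{\hat{u}}
\def\CE{\mathbb{E}}
\def\R{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\title{Stochastic Variance-Reduced ADMM\\ with Optimal Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SVRG-ADMM solves linearly constrained finite-sum problems at a linear rate and with little memory, provided that the loss is strongly convex and the constraint matrix $A$ has full row rank. However, its gradient complexity is linear in the condition number of the loss, and also grows with that of $A$. In this paper, we propose a variance-reduced ADMM that takes several ADMM steps per gradient estimate. For an arbitrary convex regularizer, it reaches relative accuracy $\epsilon$ with $O((n+\sqrt{n\bar h})\log(1/\epsilon))$ sample gradients and $O(h_A\sqrt{h_f}\log(1/\epsilon))$ ADMM steps. Here, $n$ is the sample size, $h_f$ and $h_A$ are the condition numbers of the loss and of $A$, and $\bar h$ is the average smoothness of the samples divided by the strong convexity modulus. The gradient count does not depend on $A$, and a sharper form of it matches the lower bounds for unconstrained finite sums. We prove that the number of ADMM steps is also optimal, even if gradients are free. No pseudoinverse is needed, and the rank assumption is relaxed to a growth condition that holds for the generalized lasso with any $A$.
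\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Modern learning problems often have so many samples that a solver can afford only a few passes over them. Stochastic gradient methods have cheap iterations, but their noise limits the rate of convergence. When the loss is an average of $n$ smooth terms, the noise can be removed by variance reduction. The stochastic variance reduced gradient (SVRG) method \cite{johnson} does so without storing past gradients. With momentum added, its dependence on the condition number improves to a square root \cite{katyusha}, which is the best possible \cite{woodworth}.

Structured regularizers, such as the fused lasso and total variation, apply a nonsmooth function to a linear image $Ax$ of the parameter. They are commonly handled by the alternating direction method of multipliers (ADMM) \cite{boyd}, of which several stochastic versions exist \cite{ouyang,zhong,suzuki,scas}. Zheng and Kwok \cite{zheng} combined ADMM with SVRG. Their main theorem states that the resulting SVRG-ADMM converges linearly if the loss is strongly convex and $A$ has full row rank.

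This theorem has three limitations. First, the rate is not accelerated. Second, every ADMM step consumes a fresh gradient estimate, so an ill-conditioned $A$ increases the number of data accesses. Third, the algorithm applies a pseudoinverse at every stage, and its analysis excludes tall matrices such as those of the graph-guided fused lasso. Later work has resolved the first two issues for special constraints, such as $Ax=c$ in the batch setting \cite{salim} and consensus constraints \cite{lilinfang}. For a general regularizer, an optimal number of matrix products was recently attained in \cite{ligrigas}, but with a full pass over the data in every iteration.

In this paper, we address all three limitations with one algorithm, called SLIDE-ADMM. It uses as few gradients as the best methods for unconstrained finite sums, and as few matrix products as the best batch method, with no extra logarithmic factor in either count. To our knowledge, this was not known for a general regularizer even when $n=1$. We also show that no deterministic algorithm can solve fewer regularizer subproblems, up to a constant factor, even if it knows the loss and $A$ completely. Moreover, linear convergence is established for every $A$ when the regularizer is a maximum of finitely many affine functions. For all remaining $A$ and regularizers, a variant keeps the same gradient count at the price of more ADMM steps.

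\noindent{\bf Notation}:
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_{\min}(X)$ for the least eigenvalue of a symmetric $X$, and $X^\dagger$ for the pseudoinverse. For a convex $g$, its conjugate is $g^*$, and $\prox_{g/\rho}(a)=\arg\min_y g(y)+\frac\rho2\|y-a\|^2$. For a differentiable $\phi$, let $D_\phi(x,x')=\phi(x)-\phi(x')-\langle\nabla\phi(x'),x-x'\rangle$. All proofs are in the Appendix.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Related Work}
\label{sec:review}

We study the problem
\begin{equation}\label{eq:problem}
\min_{x,y}\; f(x)+g(y)\;:\;Ax+By=c,\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where $x\in\R^d$ and $A\neq0$. Taking $B=-I$ and $c=0$ gives the regularized risk $f(x)+g(Ax)$. ADMM works with the augmented Lagrangian
\[
f(x)+g(y)+\langle u,Ax+By-c\rangle+\frac\rho2\|Ax+By-c\|^2 .
\]
It minimizes over $y$ (the \emph{$y$-update}), then over $x$, and then takes an ascent step in $u$. In linearized ADMM, the minimization over $x$ is replaced by an explicit step. We count two costs: evaluations of a sample gradient $\nabla f_i$, and \emph{ADMM steps}. An ADMM step consists of one $y$-update and a constant number of products with $A$, $A^\top$ and $B$.

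Let $L_i$ and $L_f$ be smoothness constants of $f_i$ and $f$, let $\bar L=\frac1n\sum_iL_i$, and let $\lambda_f$ be the strong convexity modulus of $f$. Define
\[
h_f=\frac{L_f}{\lambda_f},\qquad \bar h=\frac{\bar L}{\lambda_f},\qquad h_Q=\frac{\max_iL_i}{\lambda_f},\qquad h_A=\frac{\|A\|}{\sigma},
\]
where $\sigma^2=\sigma_{\min}(AA^\top)$ when $A$ has full row rank. By Theorem~1 and Proposition~3 of \cite{zheng}, SVRG-ADMM halves its error with $O(n+h_Q+h_A\sqrt{h_f})$ sample gradients and $O(h_Q+h_A\sqrt{h_f})$ ADMM steps. ASVRG-ADMM \cite{asvrg} adds momentum. On strongly convex problems, this improves the constants in the contraction factor but not these orders.

Accelerated linear rates are available for batch primal-dual methods \cite{ligrigas,condat,sadiev}. In particular, Li and Grigas \cite{ligrigas} halve the error in $O(h_A\sqrt{h_f})$ iterations for full row rank $A$ and general $g$. Each of their iterations evaluates $\nabla f$. The two costs have been separated optimally for the constraint $Ax=c$ \cite{salim}, for saddle point problems with a smooth dual term \cite{kovalev}, and for finite sums under consensus constraints \cite{lilinfang}. These settings do not cover, for example, $g=\|\cdot\|_1$. One may instead solve the subproblems of an accelerated proximal method accurately by an inner loop, but such analyses lose logarithmic factors \cite{linxu,liwang}.

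Our construction uses several known ideas. The momentum toward the SVRG snapshot is that of Katyusha \cite{katyusha}. Reusing one gradient over many primal-dual steps is the sliding technique of Lan, Ouyang and Zhou \cite{lan}, and our estimate for a single ADMM step follows \cite{heyuan}. Restarting from averages under a growth condition on a smoothed gap appears in \cite{fercoq,luyang}. The benefit of infrequent full gradients when $n$ is large was shown in \cite{hannah}. Our contribution is a combination of these in which both costs are optimal, together with the lower bound on $y$-updates.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Integrating Accelerated SVRG with Sliding ADMM}

The following two assumptions are in force throughout.

\begin{assumption}\label{as:f}
Every $f_i$ is convex, and $\nabla f_i$ is $L_i$-Lipschitz with $L_i>0$.
\end{assumption}

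We take $L_f\le\bar L\le nL_f$. This loses nothing: $\bar L$ is a valid smoothness constant for $f$, and $nL_f$ is valid for every $f_i$ because $D_{f_i}\le nD_f$.

\begin{assumption}\label{as:g}
$g$ is proper, closed and convex, and the minimum in every $y$-update is attained. Moreover, there is a point $(x_*,y_*,u_*)$ with
\begin{equation}\label{eq:kkt}
\nabla f(x_*)+A^\top u_*=0,\qquad -B^\top u_*\in\partial g(y_*),\qquad Ax_*+By_*=c .
\end{equation}
\end{assumption}

Fix $(x_*,y_*)$, and let $U_*$ be the closed convex set of all $u_*$ satisfying (\ref{eq:kkt}). The primal error is measured by
\[
R_f(x)=D_f(x,x_*),\qquad R_g(y;u_*)=g(y)-g(y_*)+\langle u_*,B(y-y_*)\rangle,\qquad
R(x,y)=R_f(x)+\inf_{u_*\in U_*}R_g(y;u_*).
\]
All three are nonnegative. If $A$ has full row rank, then $U_*$ is a single point and $R$ is the criterion of \cite{zheng}. The dual error is measured by
\[
\Gamma(u)=g(y_*)+g^*(-B^\top u)+\langle u,By_*\rangle,\qquad
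H(u)=\frac1{2L_f}\|\nabla f(x_*)+A^\top u\|^2+\Gamma(u).
\]
By the Fenchel--Young inequality, $\Gamma\ge0$, and $H$ vanishes exactly on $U_*$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Strongly Convex Problems}

\begin{assumption}\label{as:sc}
$f$ is $\lambda_f$-strongly convex, with $\lambda_f>0$.
\end{assumption}

In place of full row rank, we only ask that $H$ grow quadratically.

\begin{assumption}\label{as:growth}
There is $\sigma\in(0,\|A\|]$ such that, for all $u$,
\begin{equation}\label{eq:growth}
H(u)\ge\frac{\sigma^2}{2L_f}\dist^2(u,U_*).
\end{equation}
\end{assumption}

From now on, $h_A=\|A\|/\sigma$ with this $\sigma$. The first case below shows that this agrees with Section~\ref{sec:review}.

\begin{prop}\label{prop:growth}
Assumption~\ref{as:growth} holds in each of the following cases.
\begin{enumerate}
\item $A$ has full row rank. One can take $\sigma^2=\sigma_{\min}(AA^\top)$.
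\item $\nabla g$ is $L_g$-Lipschitz. One can take $\sigma^2$ to be the smaller of $\|A\|^2$ and the least positive eigenvalue of $AA^\top+\frac{L_f}{L_g}BB^\top$.
\item $g$ is a maximum of finitely many affine functions, and $A,B$ are arbitrary.
\end{enumerate}
If $g$ is any polyhedral function, then for each $\Lambda<\infty$, (\ref{eq:growth}) holds on $\{u:H(u)\le\Lambda\}$ with some $\sigma>0$.
\end{prop}

Case 3 includes the generalized lasso $f(x)+\|Ax\|_1$. There, $\sigma$ comes from a Hoffman constant and depends on the instance.

The method runs in stages (Algorithm~\ref{alg:main}), and a stage has $K$ iterations (Algorithm~\ref{alg:stage}). Iteration $k$ draws a multiset $\mathcal I_k$ of $b$ independent indices, each equal to $i$ with probability $L_i/(n\bar L)$. Given a snapshot $w$, the gradient at a point $q_k$ is estimated by
\begin{equation}\label{eq:v}
v_k=\nabla f(w)+\frac1b\sum_{i\in\mathcal I_k}\frac{\bar L}{L_i}\big(\nabla f_i(q_k)-\nabla f_i(w)\big).
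\end{equation}
We then take $T$ linearized ADMM steps on problem (\ref{eq:problem}) with $f$ replaced by $\langle v_k,x\rangle+\frac1{2\eta}\|x-z_{k-1}\|^2$. These steps do not access the data. They need not solve the subproblem accurately, because they resume from the previous ADMM iterate and their errors telescope over the stage. Given $T$, the parameters are the constants
\begin{equation}\label{eq:par}
\begin{gathered}
\theta=\frac1{2\sqrt{h_f}},\qquad \eta=\frac1{\sqrt{L_f\lambda_f}},\qquad \rho=\frac{T}{\eta\|A\|^2},\qquad K=\big\lceil24\sqrt{h_f}\,\big\rceil,\\
m=\Big\lceil2\sqrt{nL_f/\bar L}\,\Big\rceil,\qquad b=\big\lceil2m\bar L/L_f\big\rceil,\qquad
\nu=\min\{1,K/m\},\qquad r=1+\lfloor\log_2(1/\nu)\rfloor .
\end{gathered}
\end{equation}
Since $\theta\le\frac12$ and $m\ge2$, the point $q_k$ is a convex combination. On ill-conditioned problems ($m<K$), the snapshot is renewed inside a stage. When $n$ is large ($m\gg K$), one snapshot serves $r$ stages.

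\begin{algorithm}[t]
\caption{$\mathrm{Stage}(x_0,u_0,w,T)$. Changes to $w$ are local to the stage.}
\label{alg:stage}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $x_0$, $u_0$, a snapshot $w$ with $\nabla f(w)$, an integer $T\ge1$.
\STATE $p_0=z_0=x_0$;
\FOR{$k=1,\dots,K$}
\STATE $q_k=\theta z_{k-1}+\frac1m w+(1-\theta-\frac1m)p_{k-1}$; compute $v_k$ by (\ref{eq:v});
\FOR{$t\in\mathcal T_k=\{(k-1)T+1,\dots,kT\}$, in increasing order}
\STATE $y_t\in\arg\min_y\; g(y)+\frac\rho2\|Ax_{t-1}+By-c+u_{t-1}/\rho\|^2$;
\STATE $\hu_t=u_{t-1}+\rho(Ax_{t-1}+By_t-c)$;
\STATE $x_t=\frac1{T+1}\big(z_{k-1}+Tx_{t-1}-\eta(v_k+A^\top\hu_t)\big)$;
\STATE $u_t=u_{t-1}+\rho(Ax_t+By_t-c)$;
\ENDFOR
\STATE $z_k=\frac1T\sum_{t\in\mathcal T_k}x_t$; \quad $p_k=q_k+\theta(z_k-z_{k-1})$;
\STATE {\bfseries if} $m$ divides $k$ and $k<K$ {\bfseries then} set $w=\frac1m\sum_{j=k-m+1}^kp_j$ and compute $\nabla f(w)$;
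\ENDFOR
\STATE {\bfseries Output:} $\bar x=\frac1K\sum_{k=1}^Kp_k$, \quad $\bar y=\frac1{KT}\sum_{t=1}^{KT}y_t$, \quad $\bar u=\frac1{KT}\sum_{t=1}^{KT}\hu_t$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{SLIDE-ADMM.}
\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} arbitrary $\tx_0$ and $\tu_0$; $T=\lceil h_A\rceil$.
\FOR{$s=1,2,\dots$}
\STATE {\bfseries if} $r$ divides $s-1$ {\bfseries then} set $\tilde w=\tx_{s-1}$ and compute $\nabla f(\tilde w)$;
\STATE $(\tx_s,\ty_s,\tu_s)=\mathrm{Stage}(\tx_{s-1},\tu_{s-1},\tilde w,T)$;
\ENDFOR
\STATE {\bfseries Output:} $\tx_s,\ty_s$.
\end{algorithmic}
\end{algorithm}

The estimate (\ref{eq:v}) obeys the following standard bound \cite{katyusha}. Here, $\CE_k$ is the expectation over $\mathcal I_k$ given the past.

\begin{prop}\label{prop:var}
$\CE_kv_k=\nabla f(q_k)$ and $\CE_k\|v_k-\nabla f(q_k)\|^2\le\frac{2\bar L}{b}D_f(w,q_k)\le\frac{L_f}{m}D_f(w,q_k)$.
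\end{prop}

\subsubsection{Convergence Analysis}

The central estimate is that one stage controls the dual error as well as the primal error. This is why the averaged multiplier $\bar u$ can replace the pseudoinverse step of \cite{zheng}. The estimate uses only convexity.

\begin{prop}\label{prop:stage}
Let Assumptions~\ref{as:f} and \ref{as:g} hold, and use any number $\lambda_f\in(0,L_f]$ in (\ref{eq:par}). For a given input of Algorithm~\ref{alg:stage}, let
\[
M=R_f(x_0)+\frac{\lambda_f}2\|x_0-x_*\|^2+\nu R_f(w)+\frac{\|A\|^2}{4L_fT^2}\dist^2(u_0,U_*).
\]
Then
\[
\CE\Big[R(\bar x,\bar y)+\frac12H(\bar u)\Big]\le\frac M8,\qquad
\CE\|B(\bar y-y_*)\|^2\le\frac{5\|A\|^2M}{\lambda_f}.
\]
\end{prop}

Our main result is that the error bound halves at every stage.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:f}--\ref{as:growth} hold, and let
\begin{equation}\label{eq:delta}
\Delta=R_f(\tx_0)+\frac{\sigma^2}{4L_f}\dist^2(\tu_0,U_*).
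\end{equation}
For every $s\ge1$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:rate}
\CE R(\tx_s,\ty_s)\le2^{-s}\Delta,\qquad
\CE\|A\tx_s+B\ty_s-c\|^2\le\frac{60\|A\|^2}{\lambda_f}\,2^{-s}\Delta .
\end{equation}
\end{theorem}

In particular, $\CE\|\tx_s-x_*\|^2\le2^{1-s}\Delta/\lambda_f$.

\begin{corollary}\label{cor:cost}
For $\epsilon\in(0,\frac12]$, we have $\CE R(\tx_s,\ty_s)\le\epsilon\Delta$ after $s=\lceil\log_2(1/\epsilon)\rceil$ stages. These stages use
\begin{equation}\label{eq:grad}
O\Big(n+\Big(\sqrt{n\bar h}+\frac{n}{\log(2+n/\bar h)}\Big)\log\frac1\epsilon\Big)
\end{equation}
sample gradients and
\begin{equation}\label{eq:steps}
O\Big(h_A\sqrt{h_f}\,\log\frac1\epsilon\Big)
\end{equation}
ADMM steps. The hidden constants are absolute.
\end{corollary}

\begin{remark}\label{rem:init}
Suppose that $A$ has full row rank, and that $\tu_0=-(A^\top)^\dagger\nabla f(\tx_0)$. This is the initialization of \cite{zheng}, written for the unscaled multiplier. Then $\sigma^2\|\tu_0-u_*\|^2\le\|\nabla f(\tx_0)-\nabla f(x_*)\|^2\le2L_fR_f(\tx_0)$. Hence $\Delta\le\frac32R_f(\tx_0)\le\frac32R(\tx_0,\ty_0)$ for any $\ty_0$, so the two theorems are directly comparable. If $h_A$ is an integer, our penalty is $\rho=\sqrt{L_f\lambda_f}/(\sigma\|A\|)$, the value recommended in \cite{nishihara,zheng}.
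\end{remark}

\subsubsection{Optimality of the Two Costs}

With $g=0$ and $A=-B=I$, problem (\ref{eq:problem}) is an unconstrained finite sum, so the known lower bounds for that case apply. Take all $L_i$ equal. If $\bar h$ is at least a sufficiently large multiple of $n$ and $\epsilon$ is small, every randomized algorithm needs $\Omega(n+\sqrt{n\bar h}\log(1/\epsilon))$ sample gradients \cite{woodworth}. If $\bar h=O(n)$, the order $n+n\log(1/\epsilon)/\log(2+n/\bar h)$ is optimal in the class of oblivious algorithms considered in \cite{hannah}. Bound (\ref{eq:grad}) matches both.

The order (\ref{eq:steps}) is known to be necessary for matrix products, already under the constraint $Ax=c$ \cite{salim,ligrigas}. Those instances have a trivial $y$-update. They leave open whether the $y$-updates, which may each require a singular value decomposition, can be made as infrequent as the gradient estimates. We show that they cannot.

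Let $B=-I$ and $c=0$, so that a $y$-update evaluates $\prox_{g/\rho}$. A \emph{span method} maintains a primal subspace $\mathcal X$ and a dual subspace $\mathcal U$, both initially $\{0\}$. For any $x\in\mathcal X$, $u\in\mathcal U$ and $\rho>0$, it may adjoin $\nabla f_i(x)$, $\prox_{f_i/\rho}(x)$ or $A^\top u$ to $\mathcal X$, and $Ax$ or $\prox_{g/\rho}(u)$ to $\mathcal U$. It outputs a point of $\mathcal X$, and its choices may be random and adaptive. Algorithm~\ref{alg:main} started from zero is a span method.

\begin{theorem}\label{thm:lower}
Let $h_f,h_A\ge1$ with $\chi=h_A\sqrt{h_f}>1$, let $\tau=\frac{\chi-1}{\chi+1}$, and let $k\ge1$ be an integer. Consider instances in which $f_1=\dots=f_n=f$ is quadratic with condition number $h_f$, $A$ is invertible with condition number $h_A$, $B=-I$ and $c=0$. Let $\Delta$ be given by (\ref{eq:delta}) with $\tx_0=0$ and $\tu_0=0$.
\begin{enumerate}
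\item There is an instance on which every span method that makes fewer than $k$ $y$-updates, or fewer than $k$ products with $A$, outputs a point $x$ with
\begin{equation}\label{eq:lower}
R_f(x)\ge\tfrac13\tau^{2k}\Delta>0 .
\end{equation}
\item There are $f$ and $A$ with the following property. For every deterministic algorithm that knows $f$ and $A$, and accesses $g$ only through at most $k$ $y$-updates, there is a $g$ for which its output satisfies (\ref{eq:lower}).
\end{enumerate}
\end{theorem}

Since $\ln(1/\tau)\le2/(\chi-1)$, a guarantee of $R\le\epsilon\Delta$ requires at least $\frac{\chi-1}4\ln\frac1{3\epsilon}-1$ $y$-updates in either model. This matches (\ref{eq:steps}) for $\chi\ge2$ and small $\epsilon$. The factor $\tau$ is also the tight rate of optimally tuned relaxed batch ADMM \cite{giselsson}. Part 2 shows that no other deterministic use of the $y$-update has a better worst-case rate.

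%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Problems without Dual Growth}

We now drop Assumption~\ref{as:growth}, so that $A$, $B$ and $g$ are restricted only by Assumption~\ref{as:g}. Two changes to the algorithm suffice. Every stage starts from the same multiplier, and $T$ increases from stage to stage.

\begin{theorem}\label{thm:general}
Let Assumptions~\ref{as:f}--\ref{as:sc} hold. Let $\Delta\ge R_f(\tx_0)$ and $D_0\ge\dist(\tu_0,U_*)$ be positive numbers. In step~4 of Algorithm~\ref{alg:main}, call $\mathrm{Stage}(\tx_{s-1},\tu_0,\tilde w,T_s)$ with
\[
T_s=\Big\lceil2^{s/2}\|A\|D_0\big/\sqrt{8L_f\Delta}\,\Big\rceil .
\]
Then (\ref{eq:rate}) holds. For $\epsilon\in(0,\frac12]$, reaching $\CE R\le\epsilon\Delta$ takes the number of sample gradients in (\ref{eq:grad}) and
\[
O\Big(\sqrt{h_f}\log\frac1\epsilon+\frac{\|A\|D_0}{\sqrt{\lambda_f\,\epsilon\Delta}}\Big)
\]
ADMM steps.
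\end{theorem}

Thus, convergence is always linear in the number of data passes. The last term has the order of the lower bound in \cite{ouyangxu} for strongly convex problems with affine constraints.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Locally Strongly Convex Problems}

The logistic loss is not strongly convex on the whole space. For a guarantee with high probability, it is enough that both growth conditions hold on a sublevel set.

\begin{theorem}\label{thm:local}
Let Assumptions~\ref{as:f} and \ref{as:g} hold, and let $\epsilon,\delta\in(0,1)$. Run Algorithm~\ref{alg:main} with numbers $\lambda_f\in(0,L_f]$ and $\sigma\in(0,\|A\|]$, and let $\Delta>0$ be given by (\ref{eq:delta}). Suppose that for some $\Lambda\ge3\Delta/\delta$,
\begin{enumerate}
\item $R_f(x)\ge\frac{\lambda_f}2\|x-x_*\|^2$ whenever $R_f(x)\le\Lambda$, and
\item (\ref{eq:growth}) holds whenever $H(u)\le2\Lambda$.
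\end{enumerate}
If $s\ge\log_2\frac3{\epsilon\delta}$, then with probability at least $1-\delta$,
\[
R(\tx_s,\ty_s)\le\epsilon\Delta\qquad\text{and}\qquad\|A\tx_s+B\ty_s-c\|^2\le\frac{60\|A\|^2}{\lambda_f}\,\epsilon\Delta .
\]
Suitable $\lambda_f,\sigma,\Lambda$, independent of $\epsilon$, exist whenever $g$ is polyhedral and $f$ is twice continuously differentiable with $\nabla^2f(x_*)\succ0$.
\end{theorem}

This covers the graph-guided fused lasso with logistic loss, provided that the feature vectors span $\R^d$. That model is used in the experiments of \cite{zheng}, but it satisfies neither the strong convexity nor the rank assumption made there.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Comparison with SVRG-ADMM and Later Methods}

\begin{table}[t]
\caption{Cost of halving the error bound on strongly convex problems, up to constant factors.}
\label{tab:compare}
\centering
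\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcccc}\hline
 & setting & sample gradients & products with $A$, $y$-updates & uses $A^\dagger$\\\hline
SVRG-ADMM \cite{zheng} & full row rank & $n+h_Q+h_A\sqrt{h_f}$ & $h_Q+h_A\sqrt{h_f}$ & yes\\
ASVRG-ADMM \cite{asvrg} & full row rank & $n+h_Q+h_A\sqrt{h_f}$ & $h_Q+h_A\sqrt{h_f}$ & yes\\
Salim et al.\ \cite{salim} & $Ax=c$ only & $n\sqrt{h_f}$ & $h_A\sqrt{h_f}$ & no\\
Li and Grigas \cite{ligrigas} & full row rank & $nh_A\sqrt{h_f}$ & $h_A\sqrt{h_f}$ & no\\\hline
SLIDE-ADMM & Assumption~\ref{as:growth} & $n+\sqrt{n\bar h}$ & $h_A\sqrt{h_f}$ & no\\\hline
\end{tabular}
\end{table}

Table~\ref{tab:compare} lists the guarantees, with mini-batch size one in the first two rows. Since $\sqrt{n\bar h}\le\min\{n+h_Q,\,n\sqrt{h_f}\}$, SLIDE-ADMM is never worse in order than any other row in either cost. The gain can be polynomial. For example, let $h_f$, $h_Q$ and $h_A$ all be of order $n$. Then the gradient bound is of order $n^{3/2}$ for SVRG-ADMM, $n^{5/2}$ for \cite{ligrigas}, and $n$ for SLIDE-ADMM.

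The difference comes from how the loops are nested. SCAS-ADMM \cite{scas} uses many gradient estimates per ADMM step, and SVRG-ADMM uses one. SLIDE-ADMM takes $\lceil h_A\rceil$ ADMM steps per estimate, so the conditioning of $A$ affects only work that does not involve the samples.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Space Requirement}

All averages in Algorithm~\ref{alg:stage}, including the one in (\ref{eq:v}), can be accumulated as running sums. Apart from the problem data and the sampling weights, the method therefore stores a constant number of vectors of the sizes of $x$, $y$ and $u$. The weights can be avoided by using a common value for all $L_i$, which replaces $\bar h$ by at most $h_Q$. The working memory is then independent of $n$, as for SVRG-ADMM.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

This paper gave a variance-reduced ADMM whose gradient and ADMM-step complexities are simultaneously optimal, in the oracle models stated above, on the problem class of the linear convergence theorem for SVRG-ADMM. It keeps the low memory of that method, needs no pseudoinverse, and extends to matrices without full row rank. The results are theoretical, and the absolute constants have not been optimized. The algorithm requires bounds on the problem constants, including $\sigma$. Adapting to an unknown $\sigma$ is left open.

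%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix[Proofs]

We repeatedly use the following fact \cite[Theorem 2.1.5]{nesterov}. If $\phi$ is convex with $L$-Lipschitz gradient, then
\begin{equation}\label{eq:smooth}
\frac1{2L}\|\nabla\phi(x)-\nabla\phi(x')\|^2\le D_\phi(x,x')\le\frac L2\|x-x'\|^2 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:growth}}

Fix $u_*\in U_*$, so that $\nabla f(x_*)+A^\top u=A^\top(u-u_*)$. Case 1 follows from $\Gamma\ge0$.

In case 2, $g^*$ is $1/L_g$-strongly convex and $y_*\in\partial g^*(-B^\top u_*)$. Hence
\[
\Gamma(u)=g^*(-B^\top u)-g^*(-B^\top u_*)+\langle y_*,B^\top(u-u_*)\rangle\ge\frac1{2L_g}\|B^\top(u-u_*)\|^2 .
\]
So $2L_fH(u)\ge(u-u_*)^\top S(u-u_*)$, where $S=AA^\top+\frac{L_f}{L_g}BB^\top$. The claim follows because $u_*+\ker S\subseteq U_*$.

Now let $g$ be polyhedral. Then $g^*$ is polyhedral \cite[Theorem 19.2]{rockafellar}. Thus $\Gamma$ is a maximum of finitely many affine functions $\ell_j$ on a polyhedron $C$, and is $+\infty$ outside $C$. We have
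\[
U_*=\{u\in C:\ A^\top u=-\nabla f(x_*),\ \ell_j(u)\le0\text{ for all }j\}.
\]
Hoffman's theorem \cite{hoffman} bounds the distance to the solution set of a feasible system of linear inequalities by a constant times the largest violation. So there is $\kappa>0$ such that $\dist(u,U_*)\le\kappa(\|\nabla f(x_*)+A^\top u\|+\Gamma(u))$ on $C$. If $\Gamma(u)\le\Lambda$, then $\Gamma(u)^2\le\Lambda\Gamma(u)$, and
\[
\dist^2(u,U_*)\le2\kappa^2\max\{2L_f,\Lambda\}\,H(u).
\]
As $\Gamma\le H$, this proves the last statement. In case 3, the domain of $g^*$ is a polytope on which $g^*$ is bounded. Therefore $\Gamma$ is bounded on $C$, and one $\Lambda$ serves for all $u\in C$. Outside $C$, (\ref{eq:growth}) is trivial. \qed

\subsection{Proof of Proposition~\ref{prop:var}}

The $b$ summands in (\ref{eq:v}) are independent, with mean $\nabla f(q_k)-\nabla f(w)$. By (\ref{eq:smooth}), each has second moment
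\[
\frac{\bar L}n\sum_{i=1}^n\frac1{L_i}\|\nabla f_i(q_k)-\nabla f_i(w)\|^2\le\frac{2\bar L}n\sum_{i=1}^nD_{f_i}(w,q_k)=2\bar LD_f(w,q_k).
\]
Divide by $b$, and use $b\ge2m\bar L/L_f$. \qed

\subsection{Proof of Proposition~\ref{prop:stage}}

Let $u_*$ be the point of $U_*$ nearest to $u_0$, and write $R_g(y)=R_g(y;u_*)$. Let $w_k$ be the snapshot used in iteration $k$, so that $w_1$ is the input snapshot. Define
\begin{align*}
W_k&=\frac{\lambda_f}4\big(\|z_k-x_*\|^2+\|x_{kT}-x_*\|^2\big)+\frac{\|A\|^2}{4L_fT^2}\|u_{kT}-u_*\|^2,\\
G_k&=\frac1T\sum_{t\in\mathcal T_k}\big(R_g(y_t)+\Gamma(\hu_t)\big),\qquad
Q_k=G_k+\frac1{2L_f}\|v_k-\nabla f(x_*)\|^2 .
\end{align*}
These are nonnegative, and $M=R_f(x_0)+\nu R_f(w_1)+W_0$. From (\ref{eq:par}),
\begin{equation}\label{eq:ident}
\frac\theta{2\eta}=\frac{\lambda_f}4=L_f\theta^2,\qquad\frac\theta{2\rho T}=\frac{\|A\|^2}{4L_fT^2}.
\end{equation}
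The first lemma describes the $T$ ADMM steps of one iteration. It holds for every realization of $v_k$.

\begin{lemma}\label{lem:inner}
$\theta\langle v_k-\nabla f(x_*),z_k-x_*\rangle+\theta G_k\le W_{k-1}-W_k-L_f\|p_k-q_k\|^2$.
\end{lemma}

\begin{proof}
Let $t\in\mathcal T_k$. Optimality of $y_t$ gives $-B^\top\hu_t\in\partial g(y_t)$, that is, $g^*(-B^\top\hu_t)=-\langle\hu_t,By_t\rangle-g(y_t)$. Hence
\begin{equation}\label{eq:yopt}
R_g(y_t)+\Gamma(\hu_t)=\langle u_*-\hu_t,B(y_t-y_*)\rangle .
\end{equation}
The update of $x_t$ is equivalent to
\begin{equation}\label{eq:xopt}
v_k+A^\top\hu_t+\frac1\eta(x_t-z_{k-1})+\frac T\eta(x_t-x_{t-1})=0 .
\end{equation}
Put $E_t=\langle v_k-\nabla f(x_*),x_t-x_*\rangle+R_g(y_t)+\Gamma(\hu_t)$. We have $-\nabla f(x_*)=A^\top u_*$ and $A(x_t-x_*)+B(y_t-y_*)=(u_t-u_{t-1})/\rho$. So (\ref{eq:yopt}) and (\ref{eq:xopt}) give
\[
E_t=\frac1\rho\langle u_*-\hu_t,u_t-u_{t-1}\rangle-\frac1\eta\langle x_t-z_{k-1},x_t-x_*\rangle-\frac T\eta\langle x_t-x_{t-1},x_t-x_*\rangle .
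\]
Writing the inner products as differences of squares,
\begin{align*}
E_t={}&\frac1{2\rho}\big(\|u_{t-1}-u_*\|^2-\|u_t-u_*\|^2+\|u_t-\hu_t\|^2-\|u_{t-1}-\hu_t\|^2\big)\\
&+\frac1{2\eta}\big(\|z_{k-1}-x_*\|^2-\|x_t-x_*\|^2-\|x_t-z_{k-1}\|^2\big)\\
&+\frac T{2\eta}\big(\|x_{t-1}-x_*\|^2-\|x_t-x_*\|^2-\|x_t-x_{t-1}\|^2\big).
\end{align*}
Since $u_t-\hu_t=\rho A(x_t-x_{t-1})$ and $\rho\|A\|^2=T/\eta$, we have $\frac1{2\rho}\|u_t-\hu_t\|^2\le\frac T{2\eta}\|x_t-x_{t-1}\|^2$. We obtain an upper bound on $E_t$ by deleting these two terms and the term $-\|u_{t-1}-\hu_t\|^2$.

Now average over $t\in\mathcal T_k$. The first and third lines telescope. By Jensen's inequality, the average of the second line is at most its value with $x_t$ replaced by $z_k$. Multiply by $\theta$, and use (\ref{eq:ident}) and $p_k-q_k=\theta(z_k-z_{k-1})$.
\end{proof}

\begin{lemma}\label{lem:outer}
$\CE_k[R_f(p_k)+\theta Q_k+W_k]\le(1-\theta-\frac1m)R_f(p_{k-1})+\frac1mR_f(w_k)+W_{k-1}$.
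\end{lemma}

\begin{proof}
Let $\xi=v_k-\nabla f(q_k)$ and $\ell(x)=R_f(x)-D_f(x,q_k)$. The function $\ell$ is affine, has gradient $\nabla f(q_k)-\nabla f(x_*)$, and satisfies $\ell\le R_f$. Since $p_k=\theta z_k+\frac1mw_k+(1-\theta-\frac1m)p_{k-1}$, (\ref{eq:smooth}) gives
\[
R_f(p_k)\le\theta\ell(z_k)+\frac1m\big(R_f(w_k)-D_f(w_k,q_k)\big)+\Big(1-\theta-\frac1m\Big)R_f(p_{k-1})+\frac{L_f}2\|p_k-q_k\|^2 .
\]
Expanding $\ell$ around $x_*$,
\[
\theta\ell(z_k)=-\theta D_f(x_*,q_k)+\theta\langle v_k-\nabla f(x_*),z_k-x_*\rangle-\langle\xi,p_k-q_k\rangle-\theta\langle\xi,z_{k-1}-x_*\rangle .
\]
The last term has zero conditional mean. Apply Lemma~\ref{lem:inner} and the inequality $-\langle\xi,p_k-q_k\rangle-\frac{L_f}2\|p_k-q_k\|^2\le\frac1{2L_f}\|\xi\|^2$. This yields
\begin{align*}
\CE_k[R_f(p_k)+\theta G_k+W_k]\le{}&\Big(1-\theta-\frac1m\Big)R_f(p_{k-1})+\frac1mR_f(w_k)+W_{k-1}\\
&+\frac{\CE_k\|\xi\|^2}{2L_f}-\frac1mD_f(w_k,q_k)-\theta D_f(x_*,q_k).
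\end{align*}
By unbiasedness and (\ref{eq:smooth}),
\[
\frac\theta{2L_f}\CE_k\|v_k-\nabla f(x_*)\|^2\le\frac\theta{2L_f}\CE_k\|\xi\|^2+\theta D_f(x_*,q_k).
\]
Add the last two inequalities. The lemma follows because $\frac{1+\theta}{2L_f}\CE_k\|\xi\|^2\le\frac1mD_f(w_k,q_k)$ by Proposition~\ref{prop:var}.
\end{proof}

\emph{Summing over the stage.} Let $0\le J\le K$. The input snapshot is used in $\min\{m,K\}=\nu m$ iterations. Each later snapshot is the mean of a separate block of $m$ earlier points $p_j$, and is used at most $m$ times. By convexity and nonnegativity of $R_f$,
\[
\frac1m\sum_{k=1}^JR_f(w_k)\le\nu R_f(w_1)+\frac1m\sum_{k=1}^JR_f(p_k).
\]
Also, $\sum_{k=1}^JR_f(p_{k-1})\le R_f(x_0)+\sum_{k=1}^JR_f(p_k)$. Summing Lemma~\ref{lem:outer} therefore gives
\begin{equation}\label{eq:sum}
\CE\Big[\theta\sum_{k=1}^J\big(R_f(p_k)+Q_k\big)+W_J\Big]\le M .
\end{equation}
In particular, $\CE W_J\le M$ for all $J$. Let $\bar v=\frac1K\sum_kv_k$. Taking $J=K$, and using convexity and $\theta K\ge12$,
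\begin{equation}\label{eq:avg}
\CE\Big[R_f(\bar x)+R_g(\bar y)+\Gamma(\bar u)+\frac1{2L_f}\|\bar v-\nabla f(x_*)\|^2\Big]\le\frac M{12}.
\end{equation}

\emph{The dual residual.} Averaging (\ref{eq:xopt}) over all $KT$ steps gives $\bar v+A^\top\bar u=-e/(\eta K)$, where $e=z_K+x_{KT}-2x_0$. We have
\[
\|e\|^2\le4\big(\|z_K-x_*\|^2+\|x_{KT}-x_*\|^2+2\|x_0-x_*\|^2\big)\le\frac{16}{\lambda_f}(W_K+W_0).
\]
Since $L_f\eta^2=1/\lambda_f$,
\[
\frac1{4L_f}\|\nabla f(x_*)+A^\top\bar u\|^2\le\frac1{2L_f}\|\bar v-\nabla f(x_*)\|^2+\frac{\lambda_f}{2K^2}\|e\|^2 .
\]
As $K\ge24$, the last term has expectation at most $16M/K^2\le M/36$. Together with (\ref{eq:avg}), this gives $\CE[R(\bar x,\bar y)+\frac12H(\bar u)]\le\frac M{12}+\frac M{36}\le\frac M8$.

\emph{The bound on $B\bar y$.} Let $\bar z=\frac1K\sum_kz_k=\frac1{KT}\sum_tx_t$. Averaging the updates of $u_t$ gives
\[
B(\bar y-y_*)=\frac{u_{KT}-u_0}{\rho KT}-A(\bar z-x_*).
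\]
From $\CE W_J\le M$, we get $\CE\|\bar z-x_*\|^2\le4M/\lambda_f$ and $\CE\|u_{KT}-u_0\|^2\le16L_fT^2M/\|A\|^2$. As $\rho^2=T^2L_f\lambda_f/\|A\|^4$, the first term on the right has second moment at most $16\|A\|^2M/(\lambda_fK^2T^2)\le\|A\|^2M/(36\lambda_f)$. Minkowski's inequality and $(\frac16+2)^2<5$ complete the proof. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:cost}}

Let $\Phi_0=\Delta$, and $\Phi_s=R(\tx_s,\ty_s)+\frac12H(\tu_s)$ for $s\ge1$. Let $M_s$ be the value of $M$ for stage $s$. The input snapshot of this stage is $\tx_{s'}$, where $s'=r\lfloor(s-1)/r\rfloor$ satisfies $s-r\le s'\le s-1$. We have $\frac{\lambda_f}2\|\tx_{s-1}-x_*\|^2\le R_f(\tx_{s-1})$ and $\|A\|/T\le\sigma$. Hence
\begin{equation}\label{eq:rec}
M_s\le2R_f(\tx_{s-1})+\frac{\sigma^2}{4L_f}\dist^2(\tu_{s-1},U_*)+\nu R_f(\tx_{s'})\le2\Phi_{s-1}+\nu\Phi_{s'} .
\end{equation}
The second inequality uses (\ref{eq:delta}) if $s=1$, and (\ref{eq:growth}) otherwise.

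Suppose that $\CE\Phi_j\le2^{-j}\Delta$ for all $j<s$. Since $\nu2^r\le2$, (\ref{eq:rec}) gives $\CE M_s\le(4+2)2^{-s}\Delta$. In particular,
\begin{equation}\label{eq:Ms}
\CE M_s\le8\cdot2^{-s}\Delta .
\end{equation}
Proposition~\ref{prop:stage}, applied conditionally on the earlier stages, gives $\CE\Phi_s\le2^{-s}\Delta$. By induction, the first bound in (\ref{eq:rate}) holds.

Next, $A\tx_s+B\ty_s-c=A(\tx_s-x_*)+B(\ty_s-y_*)$. By strong convexity, Proposition~\ref{prop:stage} and (\ref{eq:Ms}), the two terms have second moments at most $2$ and $40$ times $2^{-s}\Delta\|A\|^2/\lambda_f$, respectively. Since $(\sqrt2+\sqrt{40})^2<60$, the second bound follows.

For the corollary, note that $K\le25\sqrt{h_f}$ and $T\le2h_A$. So a stage has at most $50h_A\sqrt{h_f}$ ADMM steps. From $L_f\le\bar L\le nL_f$,
\[
2\sqrt{nL_f/\bar L}\le m\le3\sqrt{nL_f/\bar L},\qquad b\le3m\bar L/L_f\le9\sqrt{n\bar L/L_f}.
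\]
A stage thus evaluates at most $2bK+nK/m=O(\sqrt{n\bar h})$ sample gradients. Step~3 of Algorithm~\ref{alg:main} adds $n\lceil s/r\rceil\le n+ns/r$ in total. Finally, $r\ge\max\{1,\log_2(m/K)\}$ and $m/K\ge\frac2{25}\sqrt{n/\bar h}$, so $r=\Omega(\log(2+n/\bar h))$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The instance is a version of Nesterov's chain quadratic \cite{nesterov}, with its links divided alternately between two oracles as in \cite{woodworth}. Part 2 uses a resisting oracle in the manner of \cite{nemirovski}.

\emph{The instance.} Let $N=2k$, and work in $\R^{2N}$. In this proof, $y^{(i)}$ is the $i$th coordinate of $y$, and $e_i$ is the $i$th unit vector. Let $P$ be the orthogonal projector onto the span of $e_{2j-1}-e_{2j}$, $1\le j\le N$. Set
\begin{equation}\label{eq:hard}
f(x)=\tfrac12x^\top(I-P+h_fP)x,\qquad A=I-P+h_A^{-1}P .
\end{equation}
These have the required condition numbers. Let $g(y)=\frac\chi2(y^{(2N)})^2$ if $y^{(1)}=1$ and $y^{(2j)}=y^{(2j+1)}$ for $1\le j<N$, and $g(y)=+\infty$ otherwise.

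For $y=Ax$ in the domain of $g$, put $t_0=1$ and $t_j=y^{(2j)}$. As $f(x)=\frac12\|(I-P)y\|^2+\frac{\chi^2}2\|Py\|^2$,
\[
f(x)+g(y)=\sum_{j=1}^N\frac{(t_{j-1}+t_j)^2+\chi^2(t_{j-1}-t_j)^2}4+\frac\chi2t_N^2 .
\]
At $t_j=\tau^j$, the $j$th summand has derivative $\chi\tau^{j-1}$ in $t_{j-1}$ and $-\chi\tau^j$ in $t_j$. The last term has derivative $\chi\tau^N$. So all derivatives in $t_1,\dots,t_N$ vanish, and this point is the minimizer. Conditions (\ref{eq:kkt}) hold because $f$ is smooth and $A$ is invertible.

Both matrices in (\ref{eq:hard}) are block diagonal with identical $2\times2$ blocks. Thus the $j$th block of $x_*$ is $\tau^{j-1}$ times the first, which is nonzero. Let $S_i$ be the span of $e_1,\dots,e_i$, with $S_0=\{0\}$. Since $R_f(x)=f(x-x_*)$, every $x\in S_{2k}$ satisfies
\[
\frac{R_f(x)}{R_f(0)}\ge\frac{\sum_{j=k+1}^{2k}\tau^{2j}}{\sum_{j=1}^{2k}\tau^{2j}}=\frac{\tau^{2k}}{1+\tau^{2k}}\ge\frac{\tau^{2k}}2 .
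\]
As $\nabla f(0)=0$, Remark~\ref{rem:init} gives $\Delta\le\frac32R_f(0)$. Hence (\ref{eq:lower}) holds on $S_{2k}$.

\emph{Part 1.} The maps $\nabla f$, $\prox_{f/\rho}$ and $A=A^\top$ preserve each $S_{2j}$. The map $\prox_{g/\rho}$ sets the first coordinate to $1$, averages each pair of coordinates $(2j,2j+1)$, and rescales the last coordinate. So it preserves each $S_{2j+1}$. By induction, after $j$ $y$-updates we have $\mathcal X,\mathcal U\subseteq S_{2j}$. Likewise, after $j$ products with $A$ we have $\mathcal U\subseteq S_{2j+1}$ and $\mathcal X\subseteq S_{2j+2}$. If either count is below $k$, the output lies in $S_{2k}$.

\emph{Part 2.} Let $P'$ be a fixed orthogonal projector of rank $3k+1$ on $\R^{6k+2}$, and define $f'$ and $A'$ by (\ref{eq:hard}) with $P'$ in place of $P$. Take orthonormal vectors $\alpha_1,\dots,\alpha_N$ in the range of $P'$ and $\beta_1,\dots,\beta_N$ in its kernel. Let $O$ be the matrix whose columns $2j-1$ and $2j$ are $(\beta_j+\alpha_j)/\sqrt2$ and $(\beta_j-\alpha_j)/\sqrt2$. Put $g'(y)=g(O^\top y)$.

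Then $O^\top O=I$ and $P'O=OP$. Consequently, $f'(x)=f(O^\top x)+f'(x-OO^\top x)$ and $g'(A'x)=g(AO^\top x)$. So the new instance has solution $Ox_*$, and satisfies $R_{f'}(x)\ge R_f(O^\top x)$ and $R_{f'}(0)=R_f(0)$. Moreover,
\begin{equation}\label{eq:proxO}
\prox_{g'/\rho}(a)=a+O\big(\prox_{g/\rho}(O^\top a)-O^\top a\big).
\end{equation}

We may assume that the algorithm queries exactly $k$ points $a_1,\dots,a_k$. Call its output $a_{k+1}$. We choose $\alpha_j$ and $\beta_j$, in increasing order of $j$, as soon as $a_{\min\{j,k+1\}}$ is known. They are chosen orthogonal to $a_1,\dots,a_{\min\{j,k+1\}}$ and to the earlier $\alpha$'s and $\beta$'s. This is possible, as each choice faces at most $(k+1)+(N-1)=3k$ linear constraints in a space of dimension $3k+1$.

These choices ensure $O^\top a_i\in S_{2i-2}$ for all $i\le k+1$. By (\ref{eq:proxO}), the answer to query $i$ involves only the $\alpha_j,\beta_j$ with $j\le i$. It can therefore be returned before the remaining vectors are chosen, and it is consistent with the final $g'$. Since $O^\top a_{k+1}\in S_{2k}$, and again $\Delta\le\frac32R_{f'}(0)$, the output satisfies (\ref{eq:lower}). \qed

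\subsection{Proof of Theorem~\ref{thm:general}}

Let $\Phi_0=\Delta$ and $\Phi_s=R(\tx_s,\ty_s)$. By the choice of $T_s$, the last term of $M_s$ is at most $\|A\|^2D_0^2/(4L_fT_s^2)\le2\cdot2^{-s}\Delta$. Thus (\ref{eq:rec}) becomes
\[
M_s\le2\Phi_{s-1}+\nu\Phi_{s'}+2\cdot2^{-s}\Delta .
\]
If $\CE\Phi_j\le2^{-j}\Delta$ for $j<s$, then $\CE M_s\le(4+2+2)2^{-s}\Delta$, which is (\ref{eq:Ms}). The rest of the proof of Theorem~\ref{thm:main} applies unchanged. The gradient count does not depend on $T_s$. The number of ADMM steps is
\[
K\sum_{j=1}^sT_j\le25\sqrt{h_f}\Big(s+\frac{4\cdot2^{s/2}\|A\|D_0}{\sqrt{8L_f\Delta}}\Big),
\]
and $2^s\le2/\epsilon$ for $s=\lceil\log_2(1/\epsilon)\rceil$. \qed

\subsection{Proof of Theorem~\ref{thm:local}}

Define $\Phi_s$ and $M_s$ as in the proof of Theorem~\ref{thm:main}. Let $\mathcal E_s$ be the event that $\Phi_j\le\Lambda$ for all $j\le s$. These events are decreasing, and $\mathcal E_0$ is certain. On $\mathcal E_{s-1}$, the two hypotheses supply the growth inequalities used in (\ref{eq:rec}), so (\ref{eq:rec}) holds there.

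Put $\phi_0=\Delta$ and $\phi_s=\CE[\Phi_s\mathbf 1_{\mathcal E_{s-1}}]$. The event $\mathcal E_{s-1}$ is determined before stage $s$, so Proposition~\ref{prop:stage} gives
\[
8\phi_s\le\CE[M_s\mathbf 1_{\mathcal E_{s-1}}]\le2\phi_{s-1}+\nu\phi_{s'} .
\]
The same induction as before yields
\[
\phi_s\le2^{-s}\Delta,\qquad\CE\big[\|B(\ty_s-y_*)\|^2\mathbf 1_{\mathcal E_{s-1}}\big]\le40\cdot2^{-s}\Delta\|A\|^2/\lambda_f .
\]
By Markov's inequality, $\mathcal E_{s-1}$ fails with probability at most $\sum_{j\ge1}\phi_j/\Lambda\le\delta/3$. Each of the events $\mathcal E_{s-1}\cap\{\Phi_s>\epsilon\Delta\}$ and $\mathcal E_{s-1}\cap\{\|B(\ty_s-y_*)\|^2>40\epsilon\Delta\|A\|^2/\lambda_f\}$ has probability at most $2^{-s}/\epsilon\le\delta/3$. Outside these three bad events, $R_f(\tx_s)\le R(\tx_s,\ty_s)\le\epsilon\Delta\le\Lambda$. Hence $\|\tx_s-x_*\|^2\le2\epsilon\Delta/\lambda_f$, and the bound on the constraint violation follows from the triangle inequality.

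For the last statement, $\sigma\le\|A\|$ bounds $\Delta$ independently of $\sigma$, so $\Lambda$ can be fixed first. Proposition~\ref{prop:growth} then provides $\sigma$. Since $\nabla^2f(x_*)\succ0$, there are $\gamma,\varrho>0$ with $R_f(x)\ge\gamma\|x-x_*\|^2$ for $\|x-x_*\|\le\varrho$. Outside this ball, convexity gives $R_f(x)\ge\gamma\varrho\|x-x_*\|$. If also $R_f(x)\le\Lambda$, then $\|x-x_*\|^2\le\Lambda R_f(x)/(\gamma\varrho)^2$. So $\lambda_f=\min\{L_f,2\gamma,2\gamma^2\varrho^2/\Lambda\}$ is suitable. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
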